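# Narrowing Deep Networks at a Depth Independent of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Register Model of Kidger and Lyons turns a network with one hidden layer into a narrow network, whose depth does not depend on the accuracy required. We ask whether a deep network can be narrowed in the same sense. Let $n$ and $m$ be the numbers of inputs and outputs. For every continuous activation function with a nonzero derivative at some point, we show that every network is a locally uniform limit of networks of width $n+m+1$ and one fixed depth. For the ReLU, at width $n+m+O(1)$, this depth can be made quasi-polynomial in the size of the network, and polynomial if the original width is $O(n)$. We then remove the limit. For fixed $n$ and $m$, every ReLU network with $S$ neurons and arbitrary real weights is equal, on all of $\mathbb R^n$, to a network of constant width and depth $S^{O(\log S)}$. The best previous bound known to us for such an exact conversion is exponential in the original depth.

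## 1. Introduction

Our starting point is the universal approximation theorem for deep narrow networks.

**Theorem 1.1** (Kidger and Lyons, 2020). *Suppose that $\rho\colon\mathbb R\to\mathbb R$ is continuous and nonaffine, and is continuously differentiable with nonzero derivative at some point. Then networks with activation function $\rho$, width $n+m+2$ and arbitrary depth are dense in $C(K;\mathbb R^m)$ for every compact $K\subseteq\mathbb R^n$.*

For nonpolynomial $\rho$, the proof gives more than density. Its Register Model uses $n$ neurons to store the input, $m$ to accumulate the output, and one to compute. It evaluates a shallow network one neuron at a time. Once the shallow network is chosen the depth is fixed, and a more accurate simulation needs only different weights.

It is natural to ask whether the Register Model can also hold a *deep* network. There seems not to be room: a recursive evaluation keeps a partial sum for every layer, and for scalar outputs the model has only one register in which to keep them. Applying Theorem 1.1 to the function computed by the network does not answer the question, because the depth then grows as the error shrinks.

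We show that there is room, and then ask how much depth is needed. For the ReLU we obtain quasi-polynomial bounds that depend only on the architecture, even when no error at all is allowed.

Section 2 reviews earlier work and Section 3 states our results. Section 4 contains the proofs, and Section 5 concludes.

## 2. Existing work

Much is known about the width needed for density; see Hanin and Sellke (2017), Park et al. (2021) and Hwang (2023). For continuous monotone activation functions, uniform approximation needs width at least $n+1$ (Johnson, 2019). It needs at least $n+m$ when $n\in\{2,3,4,7,8\}$ and $m\le n$ (Chu and Weinkove, 2026). In all of this work the depth may grow with the accuracy.

The conversion of shallow networks into narrow ones is studied by Kidger and Lyons (2020) and Stier (2026).

For deep networks, the closest work is that of Vardi et al. (2022), which answers a question of Lu et al. (2017) about the ReLU. They give two conversions to width $O(n)$. The first has polynomial size, but it rounds the computation to finitely many bits, so its depth depends on the accuracy and on the size of the weights. The second is exact, but for a network of width $w$ with $D$ hidden layers its depth is of order $(2w)^D$. We know of no subexponential bound that is independent of accuracy. Nor do we know of such a conversion of deep networks for general activation functions, at a width independent of $D$.

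We borrow several ideas. Ben-Or and Cleve (1992) showed how to evaluate formulas in three registers. Buhrman et al. (2014) developed the use of memory that is already full, and Bringmann et al. (2018) showed that taking a limit can save a register. Storing bits in one neuron goes back to Bartlett et al. (1998), and Lu et al. (2021) repair failed bit extractions by combining several attempts. Equation (1) below is a version of the abs-normal form of Griewank (2013). Our counting of scales is in the spirit of Vavasis and Ye (1996).

## 3. Summary of Results

**Definition 3.1.** Fix $n,m\in\mathbb N$. Let $\mathcal{NN}^\rho_{k,L}$ be the class of functions $\mathbb R^n\to\mathbb R^m$ computed by feedforward networks with activation function $\rho$, an affine output layer, and at most $L$ hidden layers of at most $k$ neurons each. A function can be *narrowed to width $k$ and depth $L$* if, on every compact set, it is a uniform limit of elements of $\mathcal{NN}^\rho_{k,L}$.

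Throughout, $S=wD+m$ bounds the number of neurons in the network being narrowed. The constant $c$ and the constants in $O(\cdot)$ are absolute.

Our first theorem says that the width of the Register Model suffices for every network.

**Theorem 3.2.** *Let $\rho$ be continuous, and differentiable with nonzero derivative at some point. Then every $F\in\mathcal{NN}^\rho_{w,D}$ can be narrowed to width $n+m+1$ and depth $m(2w)^D$.*

For nonaffine $\rho$, any width with this property is universal. So for monotone $\rho$ the width is within one of optimal, in the cases listed in Section 2.

For the ReLU, the exponent $D$ can be replaced by $\log_2D$.

**Theorem 3.3.** *Let $\rho$ be the ReLU and let $\max\{n,3\}\le k\le w$. Then every $F\in\mathcal{NN}^\rho_{w,D}$ can be narrowed to width $k+m+c$ and depth*
$$c\,m\,S^4\,(24w/k)^{\lceil\log_2D\rceil}.$$

When $w/k$ is bounded, this depth is polynomial in $S$. Our main result removes the approximation altogether.

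**Theorem 3.4.** *Let $\rho$ be the ReLU. Then every $F\in\mathcal{NN}^\rho_{w,D}$ is equal, on all of $\mathbb R^n$, to a ReLU network of width $c(n+m)$ and depth*
$$m\,(cS^4)^{n+1}\,(4w)^{\lceil\log_2D\rceil}.$$

Thus in fixed dimension, width gives ReLU networks at most a quasi-polynomial advantage, even for exact representation with arbitrary real weights.

We also prove three related results. The first saves a neuron for polynomial activation functions.

**Proposition 3.5.** *Let $\rho$ be a nonaffine polynomial. Then every polynomial map, and in particular every network with activation function $\rho$, can be narrowed to width $n+m$ and some finite depth.*

The second avoids the exponent $n+1$ of Theorem 3.4 for almost every network.

**Proposition 3.6.** *In the setting of Theorem 3.3, fix the weights of the network and a compact $K\subseteq\mathbb R^n$. For almost every choice of biases, $F$ is equal on $K$ to a ReLU network of width $k+2n+m+c$ and depth $c\,mnS^4(24w/k)^{\lceil\log_2D\rceil}$.*

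The third shows that the limit in Theorem 3.2 cannot be removed in general.

**Proposition 3.7.** *Let $\rho(x)=x^2$ and $m=1$. There is a network that does not agree on any nonempty open set with any network of width less than $2n$.*

## 4. Narrowing

### 4.1 Preliminaries

A *program* on $k$ registers is a composition of affine maps of $\mathbb R^k$ and of *steps*
$$r\mapsto r+\rho(a(r))\,v,$$
where $a\colon\mathbb R^k\to\mathbb R$ is affine and $v\in\mathbb R^k$. Its *length* is the number of steps. To compute a function, we start with $x$ in $n$ *in-registers* and zero elsewhere, and finally read off $m$ registers. We write $t^+=\max\{t,0\}$.

We use repeatedly that composition of continuous maps is continuous for locally uniform convergence.

**Lemma 4.1.** *Let $f$ be computed by a program of length $L$ on $k$ registers. If $\rho$ is as in Theorem 3.2, then $f$ can be narrowed to width $k+1$ and depth $L$. If $\rho$ is the ReLU, then $f\in\mathcal{NN}^\rho_{2k+1,L}$, and on each compact set $f$ agrees with an element of $\mathcal{NN}^\rho_{k+1,L}$.*

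*Proof.* A step is one layer of the Register Model, holding $r$ in $k$ identity neurons and $\rho(a(r))$ in one more. The affine maps are absorbed between layers. If $\rho'(\alpha)\ne0$, then
$$\iota_h(t)=\frac{\rho(\alpha+ht)-\rho(\alpha)}{h\rho'(\alpha)}\to t$$
locally uniformly as $h\to0$. Following Kidger and Lyons, replace each identity neuron by $\iota_h$. For the ReLU use instead $t=t^+-(-t)^+$, or $t=(t+M)^+-M$ on a bounded set. ∎

The next lemma lets a single register do the work of arbitrarily many. For continuous $\varphi\colon\mathbb R^n\to\mathbb R$, consider the shear
$$(x,y)\mapsto(x,y+\varphi(x)).$$
Let $\operatorname{cost}(\varphi)$ be the least $L$ for which this shear is a locally uniform limit of programs of length at most $L$ on $n+1$ registers.

**Lemma 4.2.** *Let $\rho$ be continuous. Affine functions have cost zero, the cost of a linear combination is at most the sum of the costs of its terms, and*
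$$\operatorname{cost}(\rho\circ\varphi)\le2\operatorname{cost}(\varphi)+1.$$

*Proof.* Composing shears adds the functions, and conjugating by a rescaling of $y$ multiplies them by a constant. For the last claim, fix $h\neq 0$ and apply to $y$ the following five operations:
$$y\mapsto hy,\qquad y\mapsto y+\varphi(x),\qquad y\mapsto y+h\rho(y),\qquad y\mapsto y-\varphi(x),\qquad y\mapsto y/h.$$
Their composition is a limit of programs of length at most $2\operatorname{cost}(\varphi)+1$, and it equals
$$y\mapsto y+\rho(\varphi(x)+hy).$$
Now let $h\to0$. ∎

### 4.2 Pattern Model

In this subsection $\rho$ is the ReLU. Maxima, minima, absolute values and clipping each take $O(1)$ steps. The weights of our programs may depend on the network in any way.

A ReLU network is affine once we know which neurons are active. This pattern is discrete, so one register can store it. We will determine it one bit at a time, and recompute real values whenever they are needed.

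Number the hidden and output neurons $1,\dots,S$ in order of layer, decreasing $S$ if there are fewer. Their pre-activations $z=z(x)\in\mathbb R^S$ satisfy
$$z=u+Az^+.\tag{1}$$
Here $u$ is an affine function of $x$, and $A_{ij}=0$ unless $i$ lies in the layer directly after $j$. Write $\|\cdot\|$ for the maximum norm and its operator norm. Multiplying the pre-activations of layer $\ell$ by $\kappa^\ell$, where $\kappa>0$, multiplies $A$ by $\kappa$. So we may assume $\|A\|\le1/10$. The outputs of $F$ are fixed multiples of coordinates of $z$.

A *pattern* is a set $P\subseteq\{1,\dots,S\}$, which we identify with its diagonal indicator matrix. Put
$$G^P=(I-AP)^{-1},\qquad z^P=G^Pu.$$
Then $\|G^P\|\le10/9$, and row $i$ of $G^P$ depends only on $P\cap\{1,\dots,i-1\}$. For $t\ge0$ put
$$\nu(t)=\max\{|z_j|:|z_j|\le t\},$$
with $\nu(t)=0$ if the set is empty. This is nondecreasing in $t$, and it depends on $x$.

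For $\theta>0$, define the pattern $P=P(\theta)$ recursively by putting $i\in P$ exactly when $z_i^P>\theta$. Its *margin* is $\min_i\big||z_i^P|-\theta\big|$.

**Lemma 4.3.** *Let $P=P(\theta)$.*

1. *If $j\in P$ then $z_j>0$. If $j\notin P$ then $z_j\le10\theta/9$.*
2. *$\|z-z^P\|\le\min\{\theta,\nu(2\theta)\}/9$.*
3. *For every $\theta_0>0$, some $\theta\in\{\theta_0,8^{-1}\theta_0,\dots,8^{-S}\theta_0\}$ gives a margin of at least $\theta/2$.*

*Proof.* The entries of $(z^P)^+-Pz^P$ lie in $[0,\theta]$, and
$$z-z^P=A\big(z^+-(z^P)^+\big)+A\big((z^P)^+-Pz^P\big).$$
Hence $\|z-z^P\|\le\theta/9$, which gives part 1. By part 1, $\|z^+-Pz\|\le\nu(2\theta)$. Since $z-z^P=G^PA(z^+-Pz)$, part 2 follows.

The $S+1$ thresholds in part 3 give disjoint intervals $(\theta/4,2\theta]$. One of them contains no $|z_j|$. For that threshold $\|z-z^P\|\le\theta/36$, so each $|z^P_i|$ is below $\theta/2$ or above $3\theta/2$. ∎

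Next we multiply by an entry of $G^P$, given a stored pattern. The pattern is stored at a variable scale $\tau$, which will be essential for exactness. We use a *workspace* of $3b$ registers, which need not be empty, and we put
$$\Lambda=(4\lceil w/b\rceil)^{\lceil\log_2D\rceil}.$$

**Lemma 4.4.** *Fix constants $\lambda,R>0$ and indices $i,j$. Let $\tau,p,\gamma,\zeta$ be registers outside the workspace, and write $\theta=\lambda\tau$. There is a program of length $O(S\Lambda)$, using $O(1)$ further scratch registers, with the following properties.*

1. *Whatever the registers hold, its net effect is to change only $\zeta$ and the scratch registers.*
2. *Suppose that $\tau>0$, that $p=\theta\sum_{l\in P}3^{-l}$, and that $\gamma$ and all workspace entries have absolute value at most $R\tau$. Then it adds $G^P_{ij}\gamma$ to $\zeta$.*

*Proof.* Split the workspace into blocks $U,V,W$ of size $b$. Let $P_s$ be the block of $P$ for hidden layer $s$, and let $A_s$ be the weight matrix entering layer $s$. For hidden layers $s\le t$ put
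$$X_{s,t}=P_tA_tP_{t-1}\cdots A_{s+1}P_s.$$
We first implement
$$V\leftarrow V+BX_{s,t}CU\tag{2}$$
for any constant matrices $B$ with $b$ rows and $C$ with $b$ columns, and for any assignment of roles to the three blocks.

Suppose that $s=t$. Copy $p$ to a scratch register $p'$. For a large constant $M$ define
$$\Gamma(a)=\big(a+M(p'-\theta/4)\big)^+-\big(M(p'-\theta/4)\big)^+.$$
For $l=1,\dots,S$ in turn, do the following. If neuron $l$ is in layer $s$, add $\Gamma((CU)_l)$ times the corresponding column of $B$ to $V$. Then, in every case, replace $p'$ by $3p'-\Gamma(\theta)$.

Under the hypotheses of part 2, we claim that at the start of pass $l$,
$$p'=\theta\sum_{l'\in P,\ l'\ge l}3^{l-1-l'}.$$
This number is at least $\theta/3$ if $l\in P$, and at most $\theta/6$ otherwise. So whenever $|a|\le M\theta/12$, the value $\Gamma(a)$ is $a$ in the first case and $0$ in the second. The claim follows by induction, and we obtain (2) in $O(S)$ steps.

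Call this an *elementary operation*. For arbitrary register contents it has the form $V\leftarrow V+\phi(U,p,\tau)$. The same operation with $-B$ therefore undoes it exactly.

If $s<t$, split the layers as evenly as possible, so that $X_{s,t}=X_{\ell+1,t}A_{\ell+1}X_{s,\ell}$. Write $A_{\ell+1}$ as a sum of $\lceil w/b\rceil$ products $C'B'$ with inner dimension $b$. Then $BX_{s,t}C$ is a sum of the products $YZ$, where $Y=BX_{\ell+1,t}C'$ and $Z=B'X_{s,\ell}C$. The sequence of Ben-Or and Cleve,
$$V\leftarrow V-YW,\qquad W\leftarrow W+ZU,\qquad V\leftarrow V+YW,\qquad W\leftarrow W-ZU,$$
adds $YZU$ to $V$ and restores $W$. By recursion, (2) takes at most $\Lambda$ elementary operations.

Now $G^P=\sum_{d\ge0}(AP)^d$. If $i$ is not in a later layer than $j$, then $G^P_{ij}$ is the constant $0$ or $1$, and there is nothing to do. Otherwise we can choose $s,t,B,C$, independently of $P$, so that $H=BX_{s,t}C$ has $G^P_{ij}$ in its top left entry and zeros elsewhere. Let $\mathcal R$ be the sequence
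$$V\leftarrow V-HU,\qquad U_1\leftarrow U_1+\gamma,\qquad V\leftarrow V+HU.$$
It adds $G^P_{ij}\gamma$ to $V_1$. Our program subtracts $V_1$ from $\zeta$, runs $\mathcal R$, adds $V_1$ to $\zeta$, and undoes each constituent operation of $\mathcal R$ in reverse order. This gives both properties.

Finally, in part 2 every intended workspace value is obtained by finitely many linear operations from values of size at most $R\tau$, and there are finitely many patterns. So one constant $M$ is large enough throughout. ∎

We now use these two lemmas to improve a guess for $z$. A *routine* for a function of $x$ is a program that reads $x$ from the in-registers, writes the value to a scratch register, and leaves every non-scratch register as it was.

Let $y=y(x)\in\mathbb R^S$ be a guess, with residual $e=u+Ay^+-y$. Since $z-y=e+A(z^+-y^+)$, we have
$$\tfrac{9}{10}\|z-y\|\le\|e\|\le\tfrac{11}{10}\|z-y\|.\tag{3}$$
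We work in one of two settings. In both, $\|e\|\le\tau$, and the workspace entries are bounded by a constant times $\tau$.

- **Setting I.** The input ranges over $\mathbb R^n$, and $\tau=\|e\|$. We take $b=1$, and the workspace is three further scratch registers, set to zero.
- **Setting II.** The input ranges over a compact $K$, the guess is $y=0$, and $\tau\ge\max_K\|u\|$ is a positive constant. The workspace is $3b$ of the in-registers.

**Proposition 4.5** (Pattern Model). *Suppose that each coordinate of $y$ has a routine of length at most $T$ with $q$ scratch registers. In either setting, for every $\eta\in(0,1]$ there is a guess $y'$ with*
$$\|y'-z\|\le\nu(2\eta\tau),$$
*whose coordinates have routines of length $O(S^4(T+\Lambda))$ with $q+O(1)$ scratch registers.*

*Proof.* Assume for now that $\tau>0$.

*Reducing to small quantities.* Lemma 4.4 acts only on values of order $\tau$, whereas $u$ may be much larger. Let $\bar y$ be $y$ with each entry clipped to $[-3\tau,3\tau]$, and put
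$$g=e+\bar y-A\bar y^+.$$
Then $\|g\|\le5\tau$. We claim that for $0<\theta\le\tau$ and $P=P(\theta)$,
$$z^P=y-\bar y+G^Pg.\tag{4}$$
By (3) and Lemma 4.3, we have $y_j\ge-3\tau$ for $j\in P$, and $y_j\le3\tau$ for $j\notin P$. Hence $Py-y^+=P\bar y-\bar y^+$. It follows that
$$(I-AP)(z^P-y+\bar y)=e+A(Py-y^+)+\bar y-AP\bar y=g,$$
which is (4).

*One trial.* Fix the coordinate $r$ to be computed. First compute and store $\tau$. For each $\lambda\in\{\eta,8^{-1}\eta,\dots,8^{-S}\eta\}$, run the following trial with $\theta=\lambda\tau$.

Set $p=0$. For $i=1,\dots,S$ in turn:

1. Set $\zeta=y_i-\bar y_i$.
2. For each $j$, compute $g_j$ into $\gamma$ and run the program of Lemma 4.4 for $(i,j)$.
3. Clip $4(\zeta-\theta)$ to $[0,\theta]$, and add $3^{-i}$ times the result to $p$.

During the trial, keep in a register $\mu$ the minimum of $\big||\zeta|-\theta\big|$ over the values produced by step 2. When $i=r$, also store $d=\zeta-y_r$.

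Let $P=P(\theta)$. Suppose that the values produced before stage $i$ all satisfy $\big||\zeta|-\theta\big|\ge\theta/4$. By induction $p$ then encodes $P\cap\{1,\dots,i-1\}$, and by (4) stage $i$ produces $z_i^P$.

Call the trial *sound* if it ends with $\mu\ge\theta/4$. Every sound trial has $d=z_r^P-y_r$. Moreover, by Lemma 4.3, at least one trial ends with $\mu\ge\theta/2$. An unsound trial may produce meaningless values, but by part 1 of Lemma 4.4 it does not damage the input or the workspace.

*Combining the trials.* Set $\xi=-2\tau$ before the first trial. After each trial, update
$$\xi\leftarrow\max\Big\{\xi,\ \min\Big\{d,\ -2\tau+\frac{16}{\lambda}\Big(\mu-\frac\theta4\Big)\Big\}\Big\}.\tag{5}$$
At the end return $y'_r=y_r+\min\{\xi,2\tau\}$.

Put $\delta=z_r-y_r$ and $E=\nu(2\eta\tau)/9$. Then $|\delta|+E\le12\tau/9<2\tau$. An unsound trial leaves $\xi$ unchanged. A sound trial has $|d-\delta|\le E$, by Lemma 4.3. So $\xi\le\delta+E$ throughout. In a trial with $\mu\ge\theta/2$, the second argument of the minimum in (5) is at least $2\tau$, so afterwards $\xi\ge\delta-E$. Therefore $|y'_r-z_r|\le E$.

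If $\tau=0$, then $y=z$ by (3). Also $\xi\ge0$, so the routine returns $y_r=z_r$.

*Cost.* Each $e_j$ and $g_j$ can be accumulated in $O(1)$ registers using $O(S)$ calls to the routines for $y$. Computing $\tau$ takes $O(S^2)$ calls. There are $S+1$ trials, each with $S^2$ pairs $(i,j)$, and each pair takes $O(ST+S\Lambda)$ steps. No vector is stored, and all calls share the same $q$ scratch registers. ∎

The error in Proposition 4.5 is bounded by one of the numbers $|z_j|$, or is zero. This is useful because these numbers occupy only a few scales.

**Lemma 4.6.** *There is $C\ge1$, depending only on the network, such that for every $x\in\mathbb R^n$ the nonzero numbers $|z_j(x)|$ are covered by at most $n+1$ intervals of the form $[t,Ct]$.*

*Proof.* Let $P=\{j:z_j(x)>0\}$, so that $z(x)=z^P(x)$. List the affine functions $z_j^P$ that are nonzero at $x$, in increasing order of their absolute values there. Select each one that is not in the span of its predecessors. At most $n+1$ are selected.

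Every other function in the list is a unique linear combination of the selected functions before it. Only finitely many such combinations arise as $x$ varies, so their coefficient vectors have $\ell^1$-norm at most some $C\geq 1$. The absolute value of the function at $x$ therefore lies in $[t,Ct]$, where $t$ is the absolute value of the last selected function before it. ∎

### 4.3 Key results

*Proof of Theorem 3.2.* Let $c_\ell$ be the largest cost of a function computed by a neuron in hidden layer $\ell$. Lemma 4.2 gives $c_1\le1$ and $c_{\ell+1}\le2wc_\ell+1$. Each output therefore has cost at most
$$w\,\frac{(2w)^D-1}{2w-1}\le(2w)^D.$$
Apply the $m$ corresponding shears in turn, to $m$ registers that start at zero. This exhibits $F$ as a locally uniform limit of functions computed by programs of length $m(2w)^D$ on $n+m$ registers. Lemma 4.1 completes the proof. ∎

*Proof of Theorem 3.3.* Pad the input with zeros so that there are $k$ in-registers, and let $b=\lfloor k/3\rfloor$. Then $b\ge k/5$, so $\lceil w/b\rceil\le6w/k$.

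Apply Proposition 4.5 in Setting II, with $T=0$, and run the routines for the $m$ outputs in turn. The program has $k+m+O(1)$ registers and length $O(mS^4\Lambda)$, whatever the value of $\eta$. Its error in $z$ is at most $2\eta\tau$, which tends to zero with $\eta$. Now apply Lemma 4.1. ∎

*Proof of Theorem 3.4.* Take $C$ from Lemma 4.6 and fix $0<\eta<1/(3C)$. Start from $y^{(0)}=0$. Apply Proposition 4.5 repeatedly in Setting I to obtain $y^{(1)},\dots,y^{(n+1)}$.

Fix $x\in\mathbb R^n$, and define $E_0=\|z\|$ and $E_{t+1}=\nu(3\eta E_t)$. By (3), the scale used to refine $y^{(t)}$ satisfies $2\tau\le3\|y^{(t)}-z\|$. Since $\nu$ is nondecreasing, induction gives
$$\|y^{(t)}-z\|\le E_t.$$
Each nonzero $E_t$ is one of the numbers $|z_j|$, and satisfies $E_{t+1}<E_t/C$. So no two nonzero terms lie in the same interval of Lemma 4.6. There are at most $n+1$ intervals, and hence $E_{n+1}=0$. Thus $y^{(n+1)}=z$ on all of $\mathbb R^n$.

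The lengths of the routines satisfy $T_0=0$ and $T_{t+1}=O(S^4(T_t+\Lambda))$, with $\Lambda=(4w)^{\lceil\log_2D\rceil}$. Hence $T_{n+1}\le(cS^4)^{n+1}\Lambda$. Each refinement adds $O(1)$ registers. Run the routines for the $m$ outputs and apply Lemma 4.1. ∎

### 4.4 Extensions to other special cases

*Proof of Proposition 3.5.* Choose $\alpha$ with $\rho'(\alpha)\rho''(\alpha)\ne0$. Then, locally uniformly,
$$\iota_h(t)=t+\beta ht^2+O_\rho(h^2),\qquad\beta=\frac{\rho''(\alpha)}{2\rho'(\alpha)}\ne0.$$
Redefine a step to be the application of some $\iota_h$ to one register, in place. Such a step needs no computation neuron. The other registers are carried by $\iota_{h'}$ with $h'\to0$, so a step on $k$ registers is a limit of layers of width $k$.

In the proof of Lemma 4.2, replace the middle operation by $y\mapsto\iota_h(y)$. The composition becomes
$$y\mapsto\frac{\iota_h(\varphi(x)+hy)-\varphi(x)}h,$$
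which tends to $y+\beta\varphi(x)^2$. So the functions of finite cost form a vector space that contains the affine functions and is closed under squaring. By polarisation it contains every polynomial. Use one register for each output. ∎

**Remark 4.7.** By the Weierstrass theorem, width $n+m$ is therefore universal for these activation functions. For $n=m=1$ and $\rho(x)=x^2$, this answers the question about width two raised by Kidger and Lyons. The point of Proposition 3.5 is the fixed depth, and we claim no priority for density itself.

*Proof of Proposition 3.6.* First, for almost all biases, at most $n$ of the $z_j$ vanish at any one point. Indeed, fix a pattern $P$ and a set $J$ of $n+1$ neurons, and write $u=Wx+\beta$. The map $\beta\mapsto(G^P\beta)_J$ is onto $\mathbb R^{n+1}$. For the functions $z_j^P$, $j\in J$, to have a common zero, $(G^P\beta)_J$ must lie in a fixed subspace of dimension at most $n$. This is a null condition on $\beta$, and there are finitely many pairs $(P,J)$.

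Work in Setting II. By compactness we may fix $\eta$ so small that, at each point of $K$, at most $n$ neurons have $|z_j|\le2\eta\tau$.

In a sound trial, call $j$ *small* if $|z_j^P|<\theta$. By Lemma 4.3 at most $n$ neurons are small, and $z_j<0$ whenever $j$ is neither small nor in $P$. Let $v_j=z_j^+$ for small $j$, and $v_j=0$ otherwise. Then $z^+=Pz+v$, so
$$z=G^P(u+Av).\tag{6}$$
Row $i$ of (6) involves $v_j$ only for $j<i$.

Add to each trial a second sweep over $i=1,\dots,S$. It keeps a stack of $n$ pairs $(j,v_j)$ in $2n$ registers, initially zero. At stage $i$, recompute $z^P_i$, and compute $z_i$ from (6) by Lemma 4.4. Then push $(i,z_i^+)$ if $i$ is small.

These operations are exact in a sound trial. The indicator of smallness is $4(\theta-|z_i^P|)/\theta$ clipped to $[0,1]$, where $\theta$ is now a constant. A stored index $j'$ matches $j$ with indicator $(1-|j-j'|)^+$. The product of a bit $\sigma$ and a value $a$ with $|a|\le M$ is $(a+M(2\sigma-1))^+-M\sigma$. So reading $v_j$ and conditionally shifting the stack each take $O(n)$ steps.

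Use $d=z_r$ from the second sweep in (5). All sound trials now give the same exact value, so the routine returns $z_r$. Its length is $O(S^4(n+\Lambda))$. Conclude as in Theorem 3.3. ∎

Our last argument is the standard obstruction in affine phase retrieval (Gao et al., 2018); compare also the bottlenecks of Kileel et al. (2019).

*Proof of Proposition 3.7.* Suppose that a network $f$ has first layer $a_1^2,\dots,a_k^2$, where the $a_j$ are affine and $k<2n$. We claim that $t\mapsto f(p+tv)$ is even for some point $p$ and unit vector $v$.

If the linear parts of the $a_j$ do not span, take $v$ in their common kernel. Otherwise let $p$ be the common zero of $n$ of them with independent linear parts. Take $v$ in the common kernel of the remaining linear parts, of which there are at most $n-1$. In both cases every $a_j(p+tv)^2$ is even in $t$.

For fixed $(p,v)$, evenness imposes $2n$ independent linear conditions on polynomials of degree at most $4n-1$. The pairs $(p,v)$ form a manifold of dimension $2n-1$. So almost every such polynomial satisfies these conditions for no pair. Choose a nonaffine one. It is computed by a sufficiently wide network, because $4ab=(a+b)^2-(a-b)^2$ gives both products and, with $b=1$, the identity. Finally, polynomials that agree on an open set agree everywhere. ∎

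## 5. Conclusion

The Register Model was designed to hold a shallow network. In the limit it holds every network, at a depth independent of the accuracy (Theorem 3.2). For the ReLU, a few more neurons make this depth quasi-polynomial (Theorem 3.3). In fixed dimension a quasi-polynomial bound also holds with no error at all (Theorem 3.4).

These results concern expressive power, and the weights involved may be very large. We have proved no lower bounds on depth. In particular we leave open whether the ReLU bounds can be made polynomial, and whether the exponent $n+1$ in Theorem 3.4 can be avoided for every network rather than almost every one.
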